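\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\let\epsilon\varepsilon
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\vinit}{v_{\mathsf{init}}}
\newcommand{\Amax}{\mathcal{A}_{\max}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\parr}{\pi_{\mathrm{arr}}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Safe Learning of Near-Optimal Schedulers without Sampling Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safe Learning of Schedulers without Sampling Conditions}
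\institute{}
\maketitle

\begin{abstract}
In this paper, we study how to learn, without ever missing a hard deadline,
to schedule hard and soft tasks whose distributions are unknown.
Busatto-Gaston et al.\ solved this problem under sampling conditions on the
task system, and their optimality guarantee needs a model whose precision is
exponential in the number of tasks. We remove both restrictions. We prove
that polynomial precision suffices, however small the probabilities in the
system are. We then give a safe algorithm that, on every task system and at
every time $T$, has regret $\widetilde O(\sqrt{d\Dmax T})$ against any safe
scheduler, where $d$ is the number of unknown parameters and $\Dmax$ is the
largest deadline. None of the three exponents can be lowered. Finally, the
algorithm yields a memoryless near-optimal scheduler after an execution time
that is also polynomial in the hyperperiod of the arrivals and in the inverse
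of their least probability. The dependence on the hyperperiod cannot be
dropped.
\end{abstract}

\section{Introduction}

In this paper, we show that near-optimal scheduling can be learnt safely in
every system of hard and soft tasks, and that the cost of learning is
polynomial even though the state space is exponential.

The scheduling problem is that of Geeraerts, Guha and Raskin~\cite{ggr18}.
One processor is shared by $n$ preemptible tasks. Each task releases jobs
forever, with random inter-arrival times, random computation times and a
fixed relative deadline. The scheduler discovers the computation time of a
job only by running it. It must meet all deadlines of the \emph{hard} tasks,
and it pays for each missed deadline of a \emph{soft} task. The goal is to
minimise the mean cost per tick. This defines a Markov decision process (MDP)
whose set $V_\Box$ of scheduler vertices is in general exponential in $n$.

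Busatto-Gaston, Chakraborty, Guha, P\'erez and Raskin~\cite{bcgpr} considered
the case where only the deadlines and the domains of the distributions are
known. If the system is \emph{good for sampling}, they learn all
distributions safely up to an error $\epsilon$, with probably approximately
correct (PAC) guarantees. If it is \emph{good for efficient sampling}, this
takes a number of ticks polynomial in the system and in $1/\epsilon$. Their
concluding theorem~\cite[Thm.~4]{bcgpr} states that an optimal scheduler of
the learnt model is $\beta$-optimal in the real system if
\begin{equation}\label{eq:old}
  \epsilon\le\frac{\beta\pmin}{8|V_\Box|+\beta\pmin},
\end{equation}
where $\pmin$ is the minimum probability. So the guarantee requires an
exponentially long execution, even when all tasks are soft, and it does not
cover systems that are not good for sampling.

\paragraph{Contributions.}
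Scale the costs to $[0,1]$. Let $\DD$ be the largest size of a domain, $d$
the number of unknown parameters, $\Dmax$ the largest deadline and $\Amax$
the largest inter-arrival time. Our bounds use a parameter $W\le3\Dmax$,
defined in~\eqref{eq:W}.

First, we replace~\eqref{eq:old} by $\epsilon\le\beta/(6n\DD^2W)$
(Thm.~\ref{thm:robust}). Both $|V_\Box|$ and $\pmin$ disappear. For systems
that are good for efficient sampling, the guaranteed time to learn a
$\beta$-optimal scheduler thus drops from exponential to polynomial
(Cor.~\ref{cor:efficient}).

Second, we remove the sampling conditions. Our main result is a safe
algorithm for \emph{all} task systems with the following property
(Thm.~\ref{thm:regret}). Fix any safe scheduler, which may know the
distributions, and run it on the same jobs. With probability at least
$1-\gamma$, at every time $T$, the total cost of the algorithm exceeds that
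of this scheduler by at most
\[
  35\sqrt{dWT}\,\ln(8dT^2/\gamma).
\]
Its average cost, exploration included, is therefore within $\beta$ of the
reference after $\widetilde O(d\Dmax/\beta^2)$ ticks and at all later times.
The algorithm does not recover the whole model, which cannot always be done
safely.

Third, we return to the protocol of~\cite{bcgpr}, where learning stops and a
memoryless scheduler is returned. We achieve this for all task systems as
well (Thm.~\ref{thm:memoryless}). The time is now also polynomial in the
inverse of the least inter-arrival probability and in the hyperperiod $G$ of
the arrivals. For aperiodic inter-arrival distributions we have $G=1$.

Finally, we prove lower bounds. None of the exponents of $d$, $W$ and $T$
above can be lowered (Thm.~\ref{thm:lower}), and no polynomial bound without
$G$ holds for returning a memoryless scheduler (Thm.~\ref{thm:superpoly}).

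As in~\cite{bcgpr}, time means ticks of execution, and ``polynomial'' refers
to the numerical value of $\Amax$. We do not count the time spent on solving
an MDP with known probabilities, which is exponential in general.

All upper bounds rest on one structural fact (Lem.~\ref{lem:switch}). The
bias function of the MDP can have a superpolynomial span, but it varies by at
most $W$ among vertices where the tasks have the same ages. The scheduler has
no influence on the ages. Hence, when two schedulers face the same arrivals,
the large part of the bias cancels.

\paragraph{Related works}
Condition~\eqref{eq:old} comes from perturbation bounds for general
MDPs~\cite{solan,chatterjee}. These are also used in~\cite{kpr18}, which
gives learning strategies for mean-payoff under sure constraints, with
learning times that depend on the number of states. Glaubius et
al.~\cite{glaubius} prove PAC bounds for a different scheduling problem,
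which is non-preemptive, discounted and has no deadlines. The regret bounds
of~\cite{ucrl,zhangji} for average-reward MDPs grow with the number of
states. Those of~\cite{xutewari} for factored MDPs avoid this, but depend on
the diameter or on span parameters. Neither the diameter nor the bias span is
polynomial for task systems (Rem.~\ref{rem:span}).

The ages are an \emph{exogenous} part of the state. The idea that an
exogenous part of the value function is irrelevant to the choice of actions
appears in~\cite{dietterich}. Regret bounds for MDPs with exogenous states
are given in~\cite{wan,liang,maran}; they concern episodes of fixed length,
whereas our system is never reset. Agrawal and Jia~\cite{agrawaljia} bound a
bias function in inventory control by running two copies on the same demands,
and Lem.~\ref{lem:switch} is in that spirit. We take optimism and doubling
phases from~\cite{ucrl}, and the use of the Hellinger distance for changes of
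measure from works such as~\cite{foster}. The quadratic potential in the
proof of Thm.~\ref{thm:regret} is a form of the total variance argument
of~\cite{azar,zhangji}.

\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. For a distribution $p$ on a finite set $\Dom(p)$ of
positive integers, $p(\ge k)$ and $p(>k)$ denote its tails. The Hellinger
distance is defined by
$\Hel(P,Q)^2=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. It is a
metric and it bounds the total variation distance. Its square is at most the
Kullback--Leibler divergence, and is subadditive over product distributions.
For $q,q'\in[0,1]$, $\Hel(q,q')$ refers to Bernoulli distributions. The
notation $\widetilde O$ hides logarithmic factors.

\paragraph{Scheduling problem}
A task system $\Upsilon=((\tau_i)_{i\in[n]},F,H)$ has soft tasks
$F\neq\emptyset$ and hard tasks $H$. Task
$\tau_i=\langle\C_i,D_i,\A_i\rangle$ has computation time distribution
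$\C_i$, relative deadline $D_i$ and inter-arrival time distribution $\A_i$,
where $\max\Dom(\C_i)\le D_i\le\min\Dom(\A_i)$. All draws are independent,
and every task releases a job at time $0$. A miss of a soft task $i$ costs
$c_i\in[0,1]$. We put $c_i=0$ for $i\in H$. The hard tasks alone are assumed
to be schedulable.

The learner knows the \emph{structure} of $\Upsilon$: the partition, the
costs, the deadlines and the domains. Every element of a domain has positive
probability, so the structure determines which schedules are safe. These
probabilities may be arbitrarily small. We write
$\Upsilon\approx^\epsilon\Upsilon'$ if the structures agree and corresponding
probabilities differ by at most $\epsilon$.

Let $\DD$ be the largest size of the $2n$ domains, $\Dmax=\max_iD_i$ and
$\Amax=\max_i\max\Dom(\A_i)$. Let $g_i=\gcd\Dom(\A_i)$. The
\emph{hyperperiod} is $G=\mathrm{lcm}(g_1,\dots,g_n)$. We set
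\begin{equation}\label{eq:W}
  B=\sum_{i\in H}\max\Dom(\C_i),\qquad W=2B+\min\{|F|,\Dmax\}.
\end{equation}
The hard jobs released at time $0$ are schedulable, so $B\le\Dmax$ and
$1\le W\le3\Dmax$.

\paragraph{MDP for the scheduling problem}
We describe the MDP of~\cite{ggr18,bcgpr} through the hazard rates
$\theta_{p,k}=p(k)/p(\ge k)$, for $1\le k\le\max\Dom(p)$. A scheduler vertex
is a pair $v=(x,y)$. The \emph{age} $x_i$ is the time since the last release
of task $i$. The entry $y_i$ is $\done$ if the last job of task $i$ has
finished, and otherwise is the service that this job has received. The job is
\emph{active} if $y_i\ne\done$ and $x_i<D_i$. The initial vertex is
$\vinit=(0,0)$. Tick $t$ leads from $v_t$ to $v_{t+1}$ as follows.
\begin{enumerate}
\item Scheduler idles or serves an active job. If it serves task $i$, the job
  finishes with probability $\theta_{\C_i,y_i+1}$. Otherwise $y_i$ is
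  incremented.
\item All ages are incremented. If now $x_i=D_i$ and $y_i\neq\done$, task $i$
  misses its deadline.\footnote{The MDP of~\cite{bcgpr} charges a soft miss
  at the next release of the task. This does not change mean costs. Its
  vertices store the residual distributions determined by $(x,y)$.}
\item Independently for each $i$, a new job is released with probability
  $\theta_{\A_i,x_i}$, in which case $(x_i,y_i)$ becomes $(0,0)$.
\end{enumerate}
The rate $\theta_{p,k}$ is $0$ for $k\notin\Dom(p)$ and $1$ for
$k=\max\Dom(p)$. We call the remaining pairs $j=(p,k)$ \emph{coins}. They are
\emph{completion coins} or \emph{arrival coins}, according to $p$. Their
number is
\[
  d=\sum_{i\in[n]}\big(|\Dom(\C_i)|+|\Dom(\A_i)|-2\big),
\]
and we assume $d\ge1$. The vertex and the action determine which coins are
tossed in a tick, and each is tossed at most once. Scheduler observes the
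outcomes. Successive tosses of a coin $j$ are independent, with success
probability $\theta_j$.

A \emph{model} is a vector $\theta\in[0,1]^d$ whose arrival coordinates lie
in $(0,1)$. Every task system with the given structure defines a model.

\paragraph{Safety synthesis}
A strategy, possibly randomised and history-dependent, is \emph{safe} from
$v$ if no hard deadline is missed, whatever the outcomes of the tosses. An
action is safe at $v$ if some safe strategy from $v$ starts with it. The
\emph{safe region} $V$ is the set of vertices reachable from $\vinit$ by safe
actions. It depends only on the structure. We only consider safe strategies,
and we view each model as an MDP on $V$ with the safe actions.

The conditions of~\cite{bcgpr} are the following. A system is \emph{good for
sampling} if, for each soft task, there is a vertex of $V$ where the task has
just released a job whose completion Scheduler can safely guarantee. It is
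\emph{good for efficient sampling} if, for some polynomially bounded $K$ and
each $i\in F$, Scheduler can safely reach from anywhere in $V$, within $K$
ticks, a vertex from which it can meet all deadlines of $H\cup\{i\}$ forever.

\begin{example}\label{ex:bandit}
All tasks have period $2$. One hard task has computation time $1$ and
deadline $1$. There are $d\ge2$ soft tasks with cost $1$, deadline $2$ and
computation times in $\{1,2\}$. In each period Scheduler can try one soft job
for one tick. No soft job is guaranteed to finish, so the system is not good
for sampling. Here $W=4$.\qed
\end{example}

We use two facts about ages. First, the ages at time $t$ satisfy
$x_i\equiv t\pmod{g_i}$. Second, every large multiple of $g_i$ is a sum of
elements of $\Dom(\A_i)$. Hence:
\begin{itemize}
\item[$(*)$] in every model and for all large $s\equiv-x_i\pmod{g_i}$, a task
  $i$ of age $x_i$ releases a job exactly $s$ ticks later with positive
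  probability.
\end{itemize}
By \emph{EDF} we mean the strategy that serves an active hard job with the
earliest deadline, and idles if there is none. Part~(i) below is the argument
of~\cite[Lem.~2]{bcgpr}.

\begin{lemma}\label{lem:basic}
Let $v\in V$. (i) In every model, the first time $\zeta\ge0$ at which all
ages are zero, starting from $v$, has finite expectation, and
$v_\zeta=\vinit$. (ii) EDF is safe from $v$.
\end{lemma}
\begin{proof}
(i) Suppose $v$ is reachable at time $t$. By $(*)$, all tasks can release
together after $s$ ticks, for any large $s\equiv-t\pmod G$. The ages form a
finite Markov chain which does not depend on the strategy, so the claim
follows.

(ii) If a finite set of jobs can be scheduled preemptively on one processor
without a miss, then EDF does so~\cite{dertouzos}. Fix the remaining
computation times and the future arrivals. A safe strategy from $v$ schedules
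the hard jobs released before any given time, and hence so does EDF.\qed
\end{proof}

\paragraph{Expected mean-cost}
Let $\Cost_T$ be the cost of the misses in the first $T$ ticks. Let $r_t=c_i$
if a job of task $i$ finishes in tick $t$, let $r_t=0$ if no job finishes,
and let $\Gain_T=\sum_{t<T}r_t$. Then $\Cost_T+\Gain_T$ is the sum of the
$c_i$ over all jobs with deadline at most $T$, and over all finished jobs
with a later deadline. The first part depends only on the arrivals. The soft
jobs in the second part belong to distinct tasks and finished in the last
$\Dmax$ ticks. So, for two runs with the same arrivals,
\begin{equation}\label{eq:costgain}
  \Cost_T-\Cost^*_T\le\Gain^*_T-\Gain_T+\min\{W,T\}.
\end{equation}

Memoryless strategies are taken to be deterministic. By
Lem.~\ref{lem:basic}, in a model $\theta$ every memoryless strategy $\sigma$
has a single recurrent class, which contains $\vinit$. Its mean gain
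$\rho_\theta(\sigma)$ does not depend on the starting vertex, and its mean
cost per tick is $\sum_ic_i/\E[\A_i]-\rho_\theta(\sigma)$. As the MDP is
unichain, there are a number $\rho_\theta$ and a \emph{bias}
$h_\theta\colon V\to\mathbb R$ such that
\begin{equation}\label{eq:bellman}
  \rho_\theta+h_\theta(v)=\max_{a\text{ safe at }v}
  \E_\theta\big[r_t+h_\theta(v_{t+1})\mid v_t=v,\ a\big],
\end{equation}
and $\rho_\theta$ is the optimal mean gain~\cite[Sect.~8.4]{puterman}. An
action attaining the maximum is \emph{greedy} for $\theta$, and so is a
memoryless strategy that only uses such actions. By optional stopping, every
safe strategy from $v$ and every stopping time $\xi$ of finite expectation
satisfy
\begin{equation}\label{eq:stopping}
  h_\theta(v)\ge\E_\theta\big[\Gain_\xi-\rho_\theta\,\xi+h_\theta(v_\xi)\big],
\end{equation}
with equality for greedy strategies. We call $\sigma$ \emph{$\beta$-optimal}
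if $\rho_\theta-\rho_\theta(\sigma)\le\beta$. Equivalently, from every vertex
of $V$, its expected mean-cost is within $\beta$ of the best that a safe
strategy can achieve.

\section{Model-Based Learning with Polynomial Precision}\label{sec:robust}

We first bound the variation of the bias for fixed ages. We then use this
bound to compare two runs, and derive the robustness theorem.

\paragraph{Vertices with the same ages}
A backlog of hard work can persist for a very long time, so two runs need not
meet quickly. However, while one run is clearing its backlog, the other has
almost as much hard work to do and gains little.

\begin{lemma}\label{lem:switch}
Let $\theta$ be a model, $h=h_\theta$, and let $v=(x,y)$ and $v'=(x,y')$ be
in $V$.
\begin{enumerate}[(i)]
\item If $y$ and $y'$ agree outside $J\subseteq[n]$, and $y'_i=\done$ for all
  $i\in J\cap H$, then $h(v)-h(v')\le\min\{\sum_{i\in J}c_i,\Dmax\}$.
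\item In all cases, $|h(v)-h(v')|\le W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) From $v'$, Scheduler simulates a greedy strategy started at $v$, feeding
it the real arrivals. Call a job \emph{old} if it is the job of a task of $J$
present at the start. When the simulation serves an old job, Scheduler idles
and draws the outcome privately. Otherwise it copies the action and passes
the real outcome to the simulation. Every real unfinished hard job is also
present in the simulation, where it receives the same service. So this
strategy is safe.

At time $\zeta$ both runs are at $\vinit$. Their gains differ only by the old
jobs finished in the simulation. These are worth at most $\sum_{i\in J}c_i$.
They are also worth at most $\Dmax$, since they expire within $\Dmax$ ticks.
Apply~\eqref{eq:stopping} with $\xi=\zeta$ to both runs and subtract.

(ii) Run a greedy strategy from $v$ and EDF from $v'$, with the same arrivals
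and independent completion tosses. Let $\xi\le\zeta$ be the first time at
which the second run has no active hard job or all ages are zero. In the
first case we apply~(i) with $J=[n]$, and in the second the two vertices are
equal. So
\[
  h(v_\xi)-h(v'_\xi)\le\min\{|F|,\Dmax\}.
\]
Let $\phi(x,y)=\sum_{i\in H}\phi_i(y_i)$ be the expected remaining hard work.
Formally, $\phi_i(\done)=0$ and
$\phi_i(k)=1+(1-\theta_{\C_i,k+1})\phi_i(k+1)$, where the last term vanishes
for $k+1=\max\Dom(\C_i)$. Then $0\le\phi\le B$. Serving a hard job decreases
$\phi$ by exactly $1$ in expectation. A release of a hard task $i$ increases
$\phi$ by $\phi_i(0)$ in both runs, because by safety its previous job has
finished.

Before time $\xi$, the second run always serves a hard job. So the
conditional expected increment of $\phi(v_t)-\phi(v'_t)$ is $0$ if the first
run serves a hard job, and $1$ otherwise. In both cases it is at least $r_t$,
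the gain of the first run. Optional stopping gives $\E[\Gain_\xi]\le2B$ for
the first run. The second run is safe by Lem.~\ref{lem:basic},
so~\eqref{eq:stopping} yields
\[
  h(v)-h(v')\le\E\big[\Gain_\xi+h(v_\xi)-h(v'_\xi)\big]\le W.
\]
The other inequality follows by symmetry.\qed
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $h$ be the bias of a model. Fix $v_t\in V$, a safe action that tosses a
completion coin, and any probabilities for the arrival coins. Then
$\E[r_t+h(v_{t+1})]$ is an affine function of the success probability of the
completion coin, with slope in $[0,2W]$.
\end{lemma}
\begin{proof}
Let $i$ be the task served, and fix the arrivals of the tick. Let $v^1,v^0\in
V$ be the successors after success and failure. Either they are equal, or
they differ only in $y_i$, which is $\done$ in $v^1$. By
Lem.~\ref{lem:switch}, with $J=\{i\}$ in part~(i), we get
$0\le c_i+h(v^1)-h(v^0)\le1+W$. The slope is the average of this quantity
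over the arrivals.\qed
\end{proof}

\paragraph{Twin runs}
Two safe runs $(v_t)$ and $(v^*_t)$ from $\vinit$ are \emph{twins} if they
share the tosses of the arrival coins, while their completion tosses are
independent. They always have the same ages. Given a model $\hat\theta$ with
bias $\hat h$, we put
\[
  \Phi_t=\hat h(v^*_t)-\hat h(v_t),\qquad
  \Phi^+_t=\hat h(v^*_{t+1})-\hat h(v_{t+1}),\qquad
  Z_t=r^*_t-r_t+\Phi^+_t-\Phi_t.
\]
The \emph{past} at tick $t$ consists of both histories and of both actions
chosen for this tick.

\begin{lemma}\label{lem:twin}
We have $|\Phi_t|,|\Phi^+_t|\le W$ and $|Z_t|\le3W$. Given the past, $Z_t$
lies in an interval of length $4W$. Suppose that the action at $v_t$ is
greedy for $\hat\theta$. Let $Q$ be a product distribution for the tosses of
tick $t$ in which, compared with $\hat\theta$, the success probabilities are
\begin{itemize}
\item equal for the arrival coins,
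\item at least as large for the completion coin of $(v_t)$, if any, and
\item at most as large for the completion coin of $(v^*_t)$, if any.
\end{itemize}
Then $\E_Q[Z_t]\le0$.
\end{lemma}
\begin{proof}
The bounds follow from Lem.~\ref{lem:switch}(ii) and $W\ge1$.
By~\eqref{eq:bellman} and Lem.~\ref{lem:monotone},
\[
  \E_Q\big[r^*_t+\hat h(v^*_{t+1})\big]-\hat h(v^*_t)
  \le\rho_{\hat\theta}\le
  \E_Q\big[r_t+\hat h(v_{t+1})\big]-\hat h(v_t).
\]
The left side minus the right side is $\E_Q[Z_t]$.\qed
\end{proof}

\paragraph{Using the learnt model}
We can now strengthen~\cite[Thm.~4]{bcgpr}.

\begin{theorem}\label{thm:robust}
Let $\Upsilon^M\approx^\epsilon\Upsilon$ with
$\epsilon\le\beta/(6n\DD^2W)$. Then every optimal memoryless safe strategy of
$\Upsilon^M$ is $\beta$-optimal in $\Upsilon$.
\end{theorem}
\begin{proof}
Let $\theta$ and $\hat\theta$ be the models of $\Upsilon$ and $\Upsilon^M$,
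and let $\sigma$ be optimal for $\hat\theta$. Average the slack of $\sigma$
in~\eqref{eq:bellman} for $\hat\theta$ over its stationary distribution in
$\hat\theta$. The result is
$\rho_{\hat\theta}-\rho_{\hat\theta}(\sigma)=0$. So $\sigma$ is greedy for
$\hat\theta$ on its recurrent class. This class contains $\vinit$, and it is
the same in $\theta$ because the supports agree.

Let $p$ be a distribution of $\Upsilon$ and $\hat p$ its counterpart. Since
$(1-\hat\theta_{p,k})\hat p(k)=\hat\theta_{p,k}\,\hat p(>k)$, we have
\[
  p(\ge k)(\theta_{p,k}-\hat\theta_{p,k})
  =(1-\hat\theta_{p,k})\big(p(k)-\hat p(k)\big)
  -\hat\theta_{p,k}\big(p(>k)-\hat p(>k)\big).
\]
In absolute value, this is at most the total variation distance of $p$ and
$\hat p$, which is at most $\DD\epsilon/2$. Summing over the coins of $p$
gives
\begin{equation}\label{eq:hazard}
  \sum_kp(\ge k)\,|\theta_{p,k}-\hat\theta_{p,k}|\le\DD^2\epsilon/2.
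\end{equation}

Consider twin runs in $\theta$, where $(v_t)$ follows $\sigma$ and $(v^*_t)$
follows a greedy strategy for $\theta$. Apply Lem.~\ref{lem:twin} with all
probabilities in $Q$ taken from $\hat\theta$. Total variation is subadditive
over products, so
\begin{equation}\label{eq:tv}
  \E[Z_t\mid\text{past}]\le4W\sum_j|\theta_j-\hat\theta_j|,
\end{equation}
where the sum ranges over the tosses of tick $t$, shared tosses being counted
once. A task releases at most $T$ jobs in $T$ ticks. Each job causes at most
one toss of $(p,k)$ in a run, and only if its draw from $p$ is at least $k$.
So a run tosses this coin at most $T\,p(\ge k)$ times in expectation. We
use~\eqref{eq:hazard} once for each $\A_i$ and twice for each $\C_i$. As the
$\Phi_t$ telescope,
\[
  \E[\Gain^*_T-\Gain_T]-W\le\sum_{t<T}\E[Z_t]
  \le4W\cdot3n\cdot T\,\DD^2\epsilon/2\le\beta T.
\]
Divide by $T$ and let $T\to\infty$.\qed
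\end{proof}

For $\beta,\gamma\in(0,1)$, we fix from now on
\begin{equation}\label{eq:m}
  \epsilon_0=\frac{\beta}{6n\DD^2W},\qquad
  m_0=\Big\lceil\frac{2}{\epsilon_0^2}\ln\frac{4n\DD}{\gamma}\Big\rceil.
\end{equation}
Given $m_0$ independent samples of $p$, of which $m_k$ equal $k$, the
\emph{smoothed estimate} is $\hat p(k)=(m_k+1)/(m_0+|\Dom(p)|)$. It has full
support, and $|\hat p(k)-m_k/m_0|\le\DD/m_0\le\epsilon_0/2$. By Hoeffding's
inequality,
\begin{equation}\label{eq:hoeffding}
  \Prob\big(\exists k:|\hat p(k)-p(k)|>\epsilon_0\big)
  \le2\DD e^{-m_0\epsilon_0^2/2}\le\gamma/(2n).
\end{equation}

\begin{corollary}\label{cor:efficient}
If a task system is good for efficient sampling, then a memoryless
$\beta$-optimal strategy can be learnt safely, with probability at least
$1-\gamma$, in $O(n(m_0\Amax+K))$ ticks.
\end{corollary}
\begin{proof}
We sample as in~\cite[Thm.~3]{bcgpr}. First run EDF for $m_0$ jobs of every
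hard task. Then, for each $i\in F$, spend at most $K$ ticks to reach a vertex
from which $H\cup\{i\}$ is schedulable, and complete the next $m_0$ jobs that
task $i$ releases. Inter-arrival times are observed throughout. Apply
Thm.~\ref{thm:robust} to the smoothed estimates,
using~\eqref{eq:hoeffding}.\qed
\end{proof}

\section{Safe Learning for All Task Systems}\label{sec:learning}

We now drop the sampling conditions. Some completion coins may then be tossed
rarely or never. We treat these coins optimistically, which
Lem.~\ref{lem:monotone} allows. The arrival coins need no optimism, since all
schedulers see the same tosses. In this section, $\theta$ is the model of the
real system.

\paragraph{The learning algorithm}
Given the structure and $\gamma\in(0,1)$, the algorithm $\mathbb L$ keeps an
interval $I_j$ for each coin $j$, initially $[0,1]$. It repeats the following
phase.
\begin{enumerate}
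\item Let $\hat\theta_j$ be the right endpoint of $I_j$ for a completion
  coin, and the midpoint of $I_j$ for an arrival coin. Compute a greedy
  strategy for $\hat\theta$.
\item Follow this strategy until the end of the first tick in which the total
  number of tosses of some coin reaches a value $m\in\{1,2,4,\dots\}$.
\item For each such coin $j$, with empirical success frequency $\bar q$, set
  \[
    I_j=\Big\{q\in[0,1]\ \Big|\
    \Hel(\bar q,q)^2\le\tfrac1m\ln(8dm^2/\gamma)\Big\}.
  \]
\end{enumerate}
The function $q\mapsto\Hel(\bar q,q)^2$ is convex and continuous, so $I_j$ is
a closed interval of positive length and $\hat\theta$ is a model. The
algorithm only takes safe actions, so it never misses a hard deadline.

Let $\Ev$ be the event that $\theta_j\in I_j$ for all $j$ at all times. Fix a
horizon $T\ge1$ and put
\[
  \Lambda=\ln(8dT^2/\gamma),\qquad
  \eta_t=\sum_{j\text{ tossed by $\mathbb L$ in tick }t}
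  \frac{8\Lambda}{N_j(t)+1},
\]
where $N_j(t)$ counts the tosses of $j$ by $\mathbb L$ before tick $t$.

\begin{lemma}\label{lem:confidence}
We have $\Prob(\Ev)\ge1-\gamma/3$. At a tick $t<T$, any $q,q'\in I_j$ satisfy
$\Hel(q,q')^2\le8\Lambda/(N_j(t)+1)$. Moreover
$\sum_{t<T}\eta_t\le4d\Lambda^2$, and the first $T$ ticks meet at most
$d\Lambda$ phases.
\end{lemma}
\begin{proof}
By Chernoff's bound, the Kullback--Leibler divergence of the frequency of $m$
tosses from $\theta_j$ exceeds $z/m$ with probability at most $2e^{-z}$. So
$\Ev$ fails with probability at most
$d\sum_{\ell\ge0}2\gamma/(8d\,4^\ell)=\gamma/3$. The second claim is trivial
if $N_j(t)=0$. Otherwise $I_j$ was computed from $m\le T$ tosses, with
$N_j(t)+1\le2m$, and the triangle inequality gives
$\Hel(q,q')^2\le4\Lambda/m$. Finally, $\Lambda\ge2+2\ln T$. Hence
$\sum_{t<T}\eta_t\le8d\Lambda(1+\ln T)\le4d\Lambda^2$, and the number of
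phases is at most $1+d(1+\log_2T)\le d\Lambda$.\qed
\end{proof}

\paragraph{Regret guarantees}
We need a sharper change of measure than~\eqref{eq:tv}.

\begin{lemma}\label{lem:measure}
Let $P,Q$ be distributions on a finite set, and let $u$ be a function on this
set with $|u|\le1/4$ and $\E_Q[u]\le0$. Then
$\E_P[\exp(u-3u^2)]\le\exp(2\Hel(P,Q)^2)$.
\end{lemma}
\begin{proof}
Let $e=\sqrt P-\sqrt Q$. Pointwise,
$u(P-Q)=2u\sqrt P\,e-ue^2\le u^2P+2e^2$. Summing gives
$\E_P[z]\le2\Hel(P,Q)^2$ for $z=u-u^2$. Since $z\ge-1/2$ and $z^2\le2u^2$, we
have $u-3u^2\le z-z^2\le\ln(1+z)$. Thus
$\E_P[\exp(u-3u^2)]\le1+\E_P[z]$, and the claim follows.\qed
\end{proof}

\begin{theorem}\label{thm:regret}
Let $\Upsilon$ be any task system and $\sigma^*$ any safe strategy. Run
$\mathbb L$ and $\sigma^*$ on the same jobs, and let $\Cost_T$ and
$\Cost^*_T$ be their costs. With probability at least $1-\gamma$, for all
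$T\ge1$,
\[
  \Cost_T\le\Cost^*_T+35\sqrt{dWT}\,\ln(8dT^2/\gamma).
\]
\end{theorem}
\begin{proof}
Fix $T$ and let $R=\Lambda\sqrt{dWT}$. We first let $\mathbb L$ and
$\sigma^*$ generate twin runs $(v_t)$ and $(v^*_t)$, and show that
\begin{equation}\label{eq:twinbound}
  \Prob\big(\Ev\text{ and }\Gain^*_T-\Gain_T>34R\big)\le e^{-2\Lambda}.
\end{equation}
As $\Gain^*_T\le T$, we may assume $12R\le T$. Then
$\lambda=\frac\Lambda2\sqrt{d/(WT)}$ satisfies $24\lambda W=12R/T\le1$. Let
\[
  \psi(z)=z-6\lambda(z+W)^2.
\]
On $[-W,W]$ its derivative lies in $[1-24\lambda W,1]\subseteq[0,1]$. Define
$\Phi_t$, $\Phi^+_t$ and $Z_t$ with the model $\hat\theta$ in use at tick
$t$, and put $u_t=\lambda\psi'(\Phi_t)Z_t$. Then $|u_t|\le3\lambda W\le1/8$.

\smallskip\noindent\emph{A supermartingale.}
Condition on the past at tick $t$, and suppose that $\theta_j\in I_j$ for all
$j$. Let $P$ be the real distribution of the tosses of this tick. Let $Q$ use
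$\hat\theta$ for the coins tossed by $\mathbb L$, including the arrival
coins, and $\theta$ for the completion coin of $\sigma^*$. We have
$\theta_j\le\hat\theta_j$ for all completion coins, so Lem.~\ref{lem:twin}
gives $\E_Q[u_t]\le0$. The distributions $P$ and $Q$ differ only on the
tosses of $\mathbb L$, so $\Hel(P,Q)^2\le\eta_t$. By Lem.~\ref{lem:measure},
\[
  M_t=\mathbf 1[\theta_j\in I_j\text{ for all $j$ at all ticks }s<t]\cdot
  \exp\sum_{s<t}\big(u_s-3u_s^2-2\eta_s\big)
\]
is a supermartingale for $t\le T$, with $M_0=1$. So $M_T\le e^{2\Lambda}$
except with probability $e^{-2\Lambda}$. If this inequality and $\Ev$ hold,
Lem.~\ref{lem:confidence} gives
\begin{equation}\label{eq:sumu}
  \sum_{t<T}(u_t-3u_t^2)\le8d\Lambda^2+2\Lambda\le9d\Lambda^2.
\end{equation}

\smallskip\noindent\emph{Telescoping.}
Let $\delta_t=\Phi^+_t-\Phi_t$. We have $u_t^2\le2\lambda^2(1+\delta_t^2)$
and
$\psi(\Phi^+_t)-\psi(\Phi_t)=\psi'(\Phi_t)\delta_t-6\lambda\delta_t^2$.
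Therefore
\begin{align*}
  (u_t-3u_t^2)/\lambda
  &\ge\psi'(\Phi_t)(r^*_t-r_t)+\psi'(\Phi_t)\delta_t
    -6\lambda\delta_t^2-6\lambda\\
  &\ge r^*_t-r_t-30\lambda W+\psi(\Phi^+_t)-\psi(\Phi_t).
\end{align*}
Within a phase $\Phi^+_t=\Phi_{t+1}$, so the last two terms telescope. Their
sum over a phase is at least $-2W$, as $\psi$ is $1$-Lipschitz on $[-W,W]$.
With~\eqref{eq:sumu} and the bound on the number of phases, we get
\[
  \Gain^*_T-\Gain_T\le30\lambda WT+2Wd\Lambda+9d\Lambda^2/\lambda
  \le15R+R+18R,
\]
where we used $2Wd\Lambda\le R^2/T\le R$. This proves~\eqref{eq:twinbound}.

\smallskip\noindent\emph{Passing to the same jobs.}
Let $Y=\Gain^*_T$. Let $X=\Gain_T+34R$ if $\Ev$ holds, and $X=T$ otherwise.
The event in~\eqref{eq:twinbound} is $\{Y>X\}$, and $X$ depends only on the
run of $\mathbb L$. Condition on the whole arrival sequence. For twin runs,
$X$ and $Y$ are now independent; let $q$ be the conditional probability of
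$Y>X$. Let $z$ be the least point of the finite support of $X$ with
$\Prob(X\le z)\ge\sqrt q$. Then $\Prob(X<z)\le\sqrt q$. Also
$\Prob(X\le z)\Prob(Y>z)\le q$, so $\Prob(Y>z)\le\sqrt q$.

These two bounds concern the conditional distributions of $X$ and of $Y$
separately. They remain valid when the two runs also share the computation
times. Since $\{Y>X\}\subseteq\{X<z\}\cup\{Y>z\}$, the event $Y>X$ then has
conditional probability at most $2\sqrt q$. By Jensen's inequality
and~\eqref{eq:twinbound}, its probability is at most
$2e^{-\Lambda}\le\gamma/(4T^2)$. The sum over all $T$ is less than
$\gamma/2$, and $\Ev$ fails with probability at most $\gamma/3$. We conclude
by~\eqref{eq:costgain}, as $\min\{W,T\}\le\sqrt{WT}\le R$.\qed
\end{proof}

\paragraph{PAC guarantees for a memoryless scheduler}
Suppose now that learning has to stop. The observed ticks must then be
representative of the long run. Let $\parr$ be the least probability in the
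distributions $\A_i$, and let
\[
  S=W+G+n\Amax^4/\parr^2.
\]

\begin{lemma}\label{lem:span}
Let $h$ be the bias of a model whose arrival coordinates are those of
$\theta$. Then $|h(v)-h(v')|\le S$ for all $v,v'\in V$.
\end{lemma}
\begin{proof}
The age of task $i$ is a Markov chain with stationary distribution
$\mu(x)=\A_i(>x)/\E[\A_i]$. Each of its transitions has stationary frequency
at least $\parr/\Amax$. Consider two independent copies. The distribution
$\mu\otimes\mu$ is stationary and has full support, so every state lies in a
closed communicating class. In such a class, every transition $(s,s')$ has
stationary frequency at least $(\parr/\Amax)^2$. By Kac's formula, the
expected time between two uses of this transition is at most
$(\Amax/\parr)^2$. This time includes a passage from $s$ to $s'$, so it
bounds the expected hitting time of $s'$ from $s$. If the two ages are
congruent modulo $g_i$, then by $(*)$ there is a path to $(0,0)$, and a
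shortest one has fewer than $\Amax^2$ transitions. So the two ages become
equal within expected time $\Amax^4/\parr^2$.

Let $v$ and $v'$ be reachable at times $t$ and $t'$, and run a greedy
strategy from each. First advance the run from $v$ alone, for
$(t'-t)\bmod G$ ticks. By~\eqref{eq:stopping}, this changes the expected bias
by at most $G$. Now the two ages of each task $i$ are congruent modulo $g_i$.
Advance both runs, drawing the arrivals of task $i$ independently until its
two ages are equal, and identically afterwards. The first time $\xi$ at which
all ages agree has $\E[\xi]\le n\Amax^4/\parr^2$. The two gains up to $\xi$
differ by at most $\xi$. By~\eqref{eq:stopping} and Lem.~\ref{lem:switch},
$|h(v)-h(v')|\le G+\E[\xi]+W$.\qed
\end{proof}

We obtain a memoryless scheduler as follows, with $m_0$ as in~\eqref{eq:m}.
\begin{enumerate}
\item Run $\mathbb L$ for $T\ge m_0\Amax$ ticks.
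\item Form a pessimistic model $\check\theta$. Its arrival coordinates come
  from the smoothed estimates of the first $m_0$ inter-arrival times of each
  task. For a completion coin $j$, $\check\theta_j$ is the largest left
  endpoint that $I_j$ has had.
\item Return a greedy strategy $\sigma$ for $\check\theta$.
\end{enumerate}

\begin{theorem}\label{thm:memoryless}
Let $\Upsilon$ be any task system and $\beta,\gamma\in(0,1)$. If
$T\ge m_0\Amax$ and $T\ge d\,(63S\Lambda/\beta)^2$, then the memoryless safe
strategy $\sigma$ is $\beta$-optimal with probability at least $1-\gamma$. In
particular, $\widetilde O\big((n^2\DD^4W^2\Amax+dS^2)/\beta^2\big)$ ticks
suffice.
\end{theorem}
\begin{proof}
For $t\le T$, let $\theta^t$ be the model with the real arrival coordinates
in which each completion coordinate $j$ is the largest left endpoint of $I_j$
up to time $t$. Let $h^t$ be its bias. Both are constant during a phase. We
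have $\theta^t\le\theta^T$, and on $\Ev$ also $\theta^T\le\theta$. By
Lem.~\ref{lem:monotone} and~\eqref{eq:bellman}, every safe action satisfies
$\E_{\theta^t}[r_s+h^T(v_{s+1})\mid v_s]\le\rho_{\theta^T}+h^T(v_s)$. Hence
$\rho_{\theta^t}\le\rho_{\theta^T}$.

We first show that $\rho_{\theta^T}$ is close to $\rho_\theta$. Put
$U=S\Lambda\sqrt{dT}$ and note that $T\ge d$. Suppose that all intervals up
to tick $t$ contain the real probabilities. Then $\theta_j$ and $\theta^t_j$
both lie in the current $I_j$. For the completion coin tossed in this tick,
they thus differ by at most $\sqrt{\eta_t}$. By Lem.~\ref{lem:monotone}, the
run of $\mathbb L$ satisfies
\[
  \E\big[r_t+h^t(v_{t+1})-h^t(v_t)\mid\text{past}\big]
  \le\rho_{\theta^T}+2W\sqrt{\eta_t}.
\]
Given the past, the variable on the left lies in an interval of length $2S$,
by Lem.~\ref{lem:span}. By the Azuma--Hoeffding inequality, the sum of these
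variables exceeds the sum of their conditional means by more than
$S\sqrt{2T\Lambda}\le U$ with probability at most $e^{-\Lambda}$. The bias
terms telescope in each phase, to a total of at least $-Sd\Lambda\ge-U$. By
Cauchy--Schwarz and Lem.~\ref{lem:confidence},
$2W\sum_{t<T}\sqrt{\eta_t}\le4U$. So on $\Ev$, except with probability
$e^{-\Lambda}$,
\[
  \Gain_T\le T\rho_{\theta^T}+6U.
\]
Let a twin run follow a greedy strategy for $\theta$. By~\eqref{eq:bellman},
Lem.~\ref{lem:span} and the same concentration inequality,
$\Gain^*_T\ge T\rho_\theta-2U$ except with probability $e^{-\Lambda}$.
Together with~\eqref{eq:twinbound} and $R\le U$, this gives
\begin{equation}\label{eq:pess}
  \rho_\theta-\rho_{\theta^T}\le42U/T\le2\beta/3.
\end{equation}
By~\eqref{eq:hoeffding}, the estimates of all $\A_i$ have error at most
$\epsilon_0$, except with probability $\gamma/2$. As $T\ge2$, the total
failure probability is at most $\gamma/3+3e^{-\Lambda}+\gamma/2\le\gamma$.

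Fix an outcome of the learning for which nothing fails, and consider fresh
twin runs. The run $(v_t)$ follows $\sigma$ in the model $\theta$. The run
$(v^*_t)$ follows a greedy strategy for $\theta^T$ in the model $\theta^T$.
These models have the same arrival coordinates, and on completion coins we
have $\theta^T=\check\theta\le\theta$. So Lem.~\ref{lem:twin} applies with
$\hat\theta=\check\theta$ to the distribution $Q$ in which only the arrival
probabilities are changed to those of $\check\theta$. Thus~\eqref{eq:tv}
holds with the sum restricted to arrival coins. As in the proof of
Thm.~\ref{thm:robust}, inequality~\eqref{eq:hazard} then gives
\[
  \rho_{\theta^T}-\rho_\theta(\sigma)\le4W\cdot n\cdot\DD^2\epsilon_0/2
  =\beta/3.
\]
Adding~\eqref{eq:pess} completes the proof.\qed
\end{proof}

A lower bound on $\parr$ is needed only to choose $T$. The probabilities of
the computation times play no role. The theorem applies to
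Ex.~\ref{ex:bandit}, where $G=2$ and $\parr=1$. It also applies
to~\cite[Ex.~2]{bcgpr}, which is not good for efficient sampling and has
$G=12$ and $\parr=1$.

\section{Lower Bounds}\label{sec:lower}

In this section, we first consider the regret, and then the time needed to
return a memoryless scheduler. The algorithms may be randomised and may know
$T$. All inter-arrival times are deterministic.

\paragraph{Regret}
The \emph{expected regret} of a safe algorithm at time $T$ is $\E[\Cost_T]$
minus the least expected cost that a safe strategy achieves in $T$ ticks.
With $\gamma=1/(2T)$, Thm.~\ref{thm:regret} and~\eqref{eq:costgain} bound it
by $\widetilde O(\sqrt{dWT})\le\widetilde O(\sqrt{d\Dmax T})$.

\begin{theorem}\label{thm:lower}
For every safe learning algorithm, the following holds.
\begin{enumerate}[(i)]
\item For $d\ge2$ and even $T\ge2d$, there is a system with $d$ coins and
  $\Dmax=2$ on which the expected regret is at least $\sqrt{dT}/29$.
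\item For positive integers $D,T$ with $3\mid D$ and $D\mid T$, there is a
  system with $d=1$ and $\Dmax=D$ on which the expected regret is at least
  $\sqrt{DT}/96$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both constructions all tasks have the same period, which divides $T$. So
$\Cost_T+\Gain_T$ is a constant, and we may argue with gains.

(i) Example~\ref{ex:bandit} is a Bernoulli bandit with $d$ arms and $N=T/2$
rounds. For $N\ge d$, every bandit algorithm loses at least $\sqrt{dN}/20$ in
expectation against the best arm, for some means in $[1/2,3/4]$
\cite[Thm.~5.1 and its proof]{auer}.

(ii) Let $D=3m$ and $T=DN$. All tasks have period $D$. One hard task has
deadline $D$, and computation time $m$ with probability $p$ and $2m$
otherwise. There are $2m$ soft tasks with computation time $1$. Half of them
are \emph{urgent}, with deadline $m$ and cost $1/2$. The others have deadline
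$D$ and cost $1$.

Suppose that $k$ urgent jobs are served in a period. The number $k$ is fixed
by the first $m$ actions, hence before the toss of this period is observed.
If the hard job is short, the gain of the period is at most $k/2+m$. If it is
long, only $m$ ticks remain for soft jobs, and the gain is at most
$k/2+m-k$. So the expected gain is at most $m+k(p-1/2)$. For each $k\le m$,
this value is attained safely by serving $k$ urgent jobs, then the hard job,
and then the other soft jobs.

Let $p=1/2\pm\Delta$ with $\Delta=1/(8\sqrt N)$, and let $X\in[0,mN]$ be the
total number of urgent jobs served. The two expected regrets are at least
$\Delta(mN-\E_+[X])$ and $\Delta\E_-[X]$. We have
$\Hel(\frac12+\Delta,\frac12-\Delta)^2=2-2\sqrt{1-4\Delta^2}\le8\Delta^2$. So
the two distributions of the $N$ tosses are at total variation distance at
most $\sqrt{8N\Delta^2}\le1/2$, and $\E_+[X]-\E_-[X]\le mN/2$. One of the
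regrets is therefore at least $\Delta mN/4=\sqrt{DT}/96$.\qed
\end{proof}

\paragraph{Memoryless schedulers}
The next construction has periodic hard tasks that leave room for a soft job
in a constant fraction of all periods, but in none of the early ones. Their
periods are chosen so that an integer combination of their phases drifts very
slowly.

\begin{theorem}\label{thm:superpoly}
For each $k\ge2$ there is $c>0$ such that, for all large primes $L$, there
are two task systems with the following properties. They have the same
structure, $k+4$ tasks, $\Amax\le2L$, and all their probabilities are at
least $1/3$. No safe algorithm that stops within $cL^{k+1}$ ticks returns a
memoryless $(c/L)$-optimal strategy with probability greater than $1/2$ in
both systems.
\end{theorem}

As $k$ is arbitrary, the time in Thm.~\ref{thm:memoryless} cannot be replaced
by any polynomial in $n$, $\Amax$, $1/\pmin$, $1/\beta$ and $1/\gamma$.

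\begin{proof}
Let $u=\lfloor L/2^{k+6}\rfloor$ and $b=2^{k+2}u$. Let $p_0$ be the least
integer with $p_0\ge L+u$ and $p_0\equiv1\pmod{k!}$, and let
$p_j=p_0+j\,k!$ for $j\in[k]$. For large $L$,
\[
  L/17\le b\le L/16,\qquad u\ge k+1,\qquad L+u\le p_j\le L+2u<2L.
\]
A prime that divides two of the $p_j$ divides their difference, hence divides
$k!$, which is impossible. The $p_j$ are odd and lie strictly between $L$ and
$2L$. So $2L,p_0,\dots,p_k$ are pairwise coprime. The tasks are:
\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
  task & computation time & deadline & period\\\hline
  hard guard & $1$ & $1$ & $L$\\
  hard $\tau_j$, $j\in[k]$ & $1$ & $k+1$ & $p_j$\\
  hard $\tau_0$ & $b$ & $4b$ & $p_0$\\
  two soft tasks of cost $1$ & $L-1$ or $L$ & $L$ & $L$
\end{tabular}
\end{center}
The computation time $L-1$ has probability $2/3$ for one soft task and $1/3$
for the other. The two systems differ in which task is the better one. By
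symmetry, they have the same optimal mean gain $\rho$.

A \emph{frame} is an interval $[t,t+L)$ with $L\mid t$. We write
$x_j=t\bmod p_j$ for the ages at its start. The guard takes the first tick of
the frame. So a coin is tossed in the frame only if one soft job receives all
the other ticks, and the toss then occurs in the last tick.

\smallskip\noindent\emph{No coin is tossed early.}
Suppose that a safe run tosses a coin in the frame starting at $t$. Then no
$\tau_j$ is served in this frame. The next job of $\tau_j$, released at
$t-x_j+p_j$, must have its deadline after $t+L$. This gives $x_j\le3u$ for
$j\in[k]$, and $x_0\le4b+2u\le5b$. The current job of $\tau_0$ is due by
$t+L$, so it has finished by $t$, and $x_0\ge b$. Since $2^k\cdot3u=3b/4$,
\[
  \Sigma=\sum_{j=0}^k(-1)^j\binom kj\frac{x_j}{p_j}
  \in\Big[\frac b{4p_0},\frac{6b}{p_0}\Big]
  \subseteq\Big[\frac1{136},\frac38\Big].
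\]
On the other hand, $\Sigma\equiv t\kappa\pmod1$, where the formula for the
$k$-th finite difference of $z\mapsto1/z$ gives
\[
  \kappa=\sum_{j=0}^k(-1)^j\binom kj\frac1{p_j}
  =\frac{(k!)^{k+1}}{p_0p_1\cdots p_k}\in\big(0,(k!/L)^{k+1}\big].
\]
Hence $t\kappa\ge1/136$, and so $t\ge(L/k!)^{k+1}/136$.

\smallskip\noindent\emph{Coins can be tossed often in the long run.}
Select the frames with $2L\mid t$, with $k+1\le x_j\le u$ for $j\in[k]$, and
with $b+k+1\le x_0\le2b$. In a selected frame, serve the guard and then the
better soft task. Elsewhere, serve the hard tasks with the fixed priority
order guard, $\tau_1,\dots,\tau_k,\tau_0$.

We check that this is safe. The \emph{window} of a job runs from its release
to its deadline. Hard windows have length at most $L/4$, so each meets at
most one window of any other hard task. For $j\in[k]$, the windows of
$\tau_j$ avoid the selected frames, because $x_j\ge k+1$ and $p_j-x_j\ge L$.
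Higher priorities take at most $k$ of their $k+1$ ticks. A job of $\tau_0$
loses at most $k+1$ ticks to higher priorities, so it suffices that its
window has $b+k+1$ ticks outside the selected frames. Suppose the window
meets a selected frame $[t,t+L)$. If the job is released at $t-x_0$, it has
$x_0\ge b+k+1$ ticks in the previous frame. Otherwise it is released at
$t-x_0+p_0$, and it has $p_0-x_0+4b-L\ge2b$ ticks in the next frame. Neither
of these frames is selected. So the schedule is safe, and in particular the
hard tasks are schedulable.

By the Chinese remainder theorem, the selected frames form a fraction
\[
  \frac{b-k}{p_0}\prod_{j=1}^k\frac{u-k}{p_j}\ge c'=2^{-(k+8)(k+1)}
\]
of the frames with $2L\mid t$, for large $L$. Therefore $\rho\ge c'/(3L)$.

\smallskip\noindent\emph{No memoryless strategy suits both systems.}
Each toss is followed at once by a release of both soft tasks. So the
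sequence of vertices under a memoryless strategy does not depend on the
outcomes, and is the same in both systems. Let $f$ be its number of tosses
per tick. Its mean gains in the two systems add up to $f$. Giving all these
frames to the better task shows that $\rho\ge2f/3$. Hence, in one of the
systems, the mean gain is at most $f/2\le3\rho/4$, and the loss is at least
$c'/(12L)$.

Choose $c$ smaller than both $c'/12$ and $(k!)^{-k-1}/136$. An algorithm that
stops within $cL^{k+1}$ ticks sees no toss, so its output has the same
distribution in both systems. Its two success probabilities add up to at
most~$1$.\qed
\end{proof}

\begin{remark}\label{rem:span}
In these systems $\rho=\Omega(1/L)$, but nothing can be gained in the first
$\Omega(L^{k+1})$ ticks. By~\eqref{eq:stopping}, the span of the bias is
$\Omega(L^k)$, and so is the diameter of the MDP, which bounds the span. In
contrast, $W\le L$ and $d=2$.
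\end{remark}

\paragraph{Conclusions}
Safe near-optimal scheduling can be learnt in every task system, with a
regret that does not depend on the number of states, on the least probability
or on the hyperperiod. The hyperperiod matters only if learning must stop.
Two questions remain open. Theorem~\ref{thm:lower} treats $d$ and $\Dmax$
separately, and we do not know whether the product $\sqrt{d\Dmax}$ is
necessary when both are large. Also, $\mathbb L$ solves $O(d\log T)$ MDPs
exactly. It would be useful to know which of our guarantees survive when this
step is replaced by the Monte Carlo tree search of~\cite{bcgpr}.

\end{document}
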